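# The Complexity of Approximating Equilibrium Prices for Markets with Leontief and Nested CES Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fisher's model with concave scalable utilities, convex programming yields prices that nearly clear the market. We ask whether one can compute prices that are near equilibrium prices, and we prove a dichotomy for nested CES utilities that follow a fixed finite set of nesting patterns with rational elasticities. If Leontief nests are excluded, or if no nest of finite positive elasticity may lie inside a Leontief or linear nest, the problem can be solved in polynomial time. In every other case it is PosSLP-hard to decide whether one or two given goods are free or take 99% of all the money. This holds even for markets with unique equilibrium prices in which all buyers but one are Leontief. When a Cobb-Douglas nest may lie inside a linear nest inside a Leontief nest, approximating the prices is polynomial time Turing equivalent to exact second-order cone feasibility. It is then at least as hard as solving simple stochastic games.

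## 1 Introduction

In Fisher's market model, buyers with fixed amounts of money compete for divisible goods, and one looks for prices at which demand meets supply. Equilibria can be computed exactly in polynomial time for linear utilities [11] and for Cobb-Douglas utilities [12].

Codenotti and Varadarajan [9] treated Leontief utilities. They solve a concave maximization problem and then recover the prices from its solution. They also extended the method to other *scalable* utilities, that is, utilities homogeneous of degree one. Concave scalable utilities have since been the standard example of a broad class of markets that is computationally easy.

As shown in [9], the prices can be irrational, so one must say what it means to approximate them. The guarantee in [9] is that the goods almost clear and the baskets are almost optimal. This does not say that the computed prices are close to equilibrium prices, which is what one needs in order to use the model for prediction.

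In this paper we study the stronger requirement for *nested CES* utilities, the scalable utilities commonly used in applied equilibrium analysis [21, 27]. These are obtained by composing Leontief functions, linear functions, and CES functions of finite positive elasticity. We call functions of the last kind *curved*. For any fixed finite set of allowed nesting patterns with rational elasticities, we prove the following.

1. If no Leontief nest is allowed, or if no curved nest may lie inside a Leontief or linear one, then equilibrium prices can be approximated within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.
2. In every other case it is PosSLP-hard to tell whether one or two given goods are free or take 99% of the money. PosSLP is the problem of finding the sign of an integer given by an arithmetic circuit, and it is not known to be in NP. A single buyer with utility $\min\{\sqrt{x_1x_2},\sqrt{x_3x_4}\}$ among Leontief buyers is enough, even when the equilibrium prices are unique.
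3. Approximating the prices always reduces to exact second-order cone feasibility. The two problems are equivalent when Leontief utilities and the utility $\min\{x_0,\,x_1+2\sqrt{x_2x_3}\}$ are allowed.

The last utility is a composition of the three classical easy cases. A polynomial time algorithm for even a rough estimate of prices in such markets would solve simple stochastic games and parity games in polynomial time.

We also obtain an unconditional statement. There are markets of size polynomial in $D$ in which some prices clear every good to within $2^{-2^D}$ and yet give away the goods that take 99% of the money at the unique equilibrium prices.

To our knowledge, these are the first hardness results for approximating equilibrium prices in Fisher's model with concave scalable utilities.

Section 2 reviews earlier work. Section 3 proves the dichotomy, and Section 4 proves the equivalence with conic feasibility.

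## 2 Background and some history

Eisenberg [13] showed that, for concave scalable utilities, the equilibrium allocations maximize a weighted product of the utilities. Algorithms based on convex programs of this kind appear in [9, 19, 20]. We work with the dual program, whose variables are the prices. Cheung, Cole and Devanur [8] used it, and its strong convexity for CES utilities, to analyze tâtonnement. Our algorithmic result combines this type of argument with Hoffman's error bound [18].

The difference between almost satisfying the equilibrium conditions and being near an equilibrium already arises in Scarf's work [25]. Etessami and Yannakakis [14] made it a subject of complexity theory. They proved that getting near a Nash equilibrium of a three player game is PosSLP-hard, and obtained similar results for exchange economies given by algebraic excess demand functions.

Exchange markets are hard for Leontief utilities [15] and for sufficiently complementary CES utilities [6]. Fisher's model is PPAD-hard for separable piecewise linear utilities, which are not scalable [7, 10]. In all these settings the set of equilibria can be disconnected. In ours, the equilibrium prices are the minimizers of an explicit convex function.

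We use two reference problems. An instance of **PosSLP** is a straight-line program which starts from the constant 1 and uses $+,-,\times$. The question is whether its output is positive. Allender et al. [2] showed that a PosSLP oracle captures polynomial time with exact unit cost arithmetic, which includes comparing sums of square roots. The problem lies in the counting hierarchy. It is known neither to be in NP nor to be NP-hard.

A *conic system* consists of rational linear equations and inequalities, together with constraints
$$z_j,z_k\ge 0,\qquad 0\le z_l\le\sqrt{z_jz_k}$$
on triples of distinct variables. **SOCF** is the problem of deciding exactly whether such a system has a real solution. General second-order cone constraints and $2\times2$ semidefinite constraints can be written in this form [1, 3]. No polynomial time algorithm for SOCF is known. A recent preprint [22] places the existential theory of the reals, and with it SOCF, in the counting hierarchy.

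Tarasov and Vyalyi [28] reduced PosSLP to semidefinite feasibility. Bodirsky, Loho and Skomra [4] did the same for simple stochastic games, and hence for parity and mean payoff games. Their reduction needs only blocks of order at most two, because the dual matrix in their Theorem 5.3 can be taken block diagonal. It is therefore a reduction to SOCF. A quasipolynomial algorithm for stochastic games has been announced [23], but no polynomial one is known.

Several of our devices have earlier sources. Carrying the values of a circuit as coefficients of tiny quantities is an idea used in [14]. The sign pattern in Section 3.3 resembles the parity gadget of [5]. Chains of squarings, and the use of duality to complement a feasibility problem, are familiar from semidefinite programming [24, 28].

## 3 Main Results

### 3.1 Preliminaries

A market has $n$ goods with rational supplies $q_j>0$, and buyers with rational budgets $e_i>0$ and utility functions $u_i$. An *equilibrium* consists of prices $\pi\ge0$ and baskets $x_i\ge 0$ such that:

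1. each $x_i$ maximizes $u_i$ subject to $\pi\cdot x_i\le e_i$;
2. $\sum_i x_i\le q$, with equality for every good of positive price.

For positive weights $\alpha$ of sum one, let $M_\nu(y;\alpha)=(\sum_w\alpha_wy_w^\nu)^{1/\nu}$ be the power mean. As usual, $M_0$ is the geometric mean and $M_{-\infty}$ is the minimum.

A *nested CES utility* is either a leaf $\lambda x_j$, with $\lambda>0$ rational, or a *nest*
$$u=M_{1-1/\sigma}\big((u_w/\alpha_w)_w;\ \alpha\big).$$
Here the $u_w$ are nested CES utilities on disjoint sets of goods, the weights are rational, and $\sigma\in[0,\infty]$ is the *elasticity*. The nest is Leontief if $\sigma=0$, linear if $\sigma=\infty$, and curved otherwise. The case $\sigma=1$ is Cobb-Douglas.

The *unit cost* of $u$ is $c(\pi)=\inf\{\pi\cdot x: u(x)\ge1\}$. It equals $\pi_j/\lambda$ at a leaf and $M_{1-\sigma}((c_w)_w;\alpha)$ at a nest [21]. A *Leontief buyer* has utility $\min_{j:a_j>0} x_j/a_j$, and we often describe her by her unit cost $a\cdot\pi$.

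Define the convex *potential*
$$\Psi(\pi)=q\cdot\pi-\sum_ie_i\log c_i(\pi),\qquad \pi\ge0 .$$
The following facts are known [8, 13].

**Lemma 1.** *Equilibria exist, and the equilibrium price vectors are the minimizers of $\Psi$. Any equilibrium price vector and any equilibrium allocation together form an equilibrium. In it, buyer $i$ spends $e_i$ and has utility $e_i/c_i(\pi)$.*

*Proof.* Consider maximizing $\sum_ie_i\log u_i(x_i)$ subject to $\sum_ix_i\le q$. By scalability,
$$\sup_{x_i}\big(e_i\log u_i(x_i)-\pi\cdot x_i\big)=e_i\log\frac{e_i}{c_i(\pi)}-e_i ,$$
and the maximizers are exactly the optimal baskets of buyer $i$. So the equilibria are the saddle points of the Lagrangian, and the dual function is $\Psi$ plus a constant. The program has an optimum and a strictly feasible point. Hence saddle points exist, and they are all the pairs of a primal and a dual optimum. □

A *pattern* is a finite sequence of elasticities, each rational or $\infty$. Fix a finite set $\mathcal P$ of patterns. A market has *type* $\mathcal P$ if, along every path from the outermost nest of a utility to a leaf, the elasticities form a subsequence of a pattern in $\mathcal P$. We consider two problems for such markets.

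- **PRICES**$(\mathcal P)$: given a market and a rational $\epsilon>0$ in binary, find a vector within $\epsilon$, in the maximum norm, of an equilibrium price vector.
- **GAP**$(\mathcal P)$: given a market and a set $S$ of at most two goods, decide which of two promised cases holds. Either the goods in $S$ are free in every equilibrium, or they take at least 99% of the money in every equilibrium.

Choose units so that every supply and the total money equal 1. Then solving PRICES with $\epsilon=1/5$ solves GAP. In all our proofs, 99% can be replaced by any constant below 100%.

**Theorem 2.** *PRICES$(\mathcal P)$ can be solved in polynomial time if one of the following holds:*

*(A) no pattern in $\mathcal P$ contains $0$;*

*(B) in no pattern of $\mathcal P$ does $0$ or $\infty$ precede a finite positive elasticity.*

*If neither holds, then GAP$(\mathcal P)$ is PosSLP-hard.*

The proof occupies the rest of this section.

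### 3.2 Computing the Prices

Let $L$ be the input size. We write $K$ for quantities of the form $2^{\mathrm{poly}(L)}$, where the polynomial depends only on $\mathcal P$ and may change from line to line. Choose units so that $q_j=1$ and $\sum_ie_i=1$. Equilibrium prices then sum to 1.

We use Hoffman's bound [18, 26] in the following form. Suppose that $Az\le b$ is feasible, with $A$ rational of size $\mathrm{poly}(L)$ and $b$ real. Then a point that violates each inequality by at most $\eta$ is within $K\eta$ of a solution.

**Claim 3.** *Assume (A) or (B). If $\pi\in(0,2]^n$ and $\Psi(\pi)\le\min\Psi+\eta$, where $\eta\le 1/K$, then $\pi$ is within $K\sqrt\eta$ of an equilibrium price vector.*

*Proof.* Fix $p\in[1/2,1)$ such that $1-\sigma\le p$ for every positive elasticity $\sigma$ in $\mathcal P$. Let $(\pi^*,x^*)$ be an equilibrium.

*Case (A).* At every nest, $c^p$ is a power mean of the $c_w^p$ with exponent $(1-\sigma)/p\le1$. Such a mean is concave and nondecreasing. So each $c_i^p$ is a concave function of the variables $y_j=\pi_j^p$.

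In these variables $\Psi$ is $\sum_jy_j^{1/p}$ plus a convex function. Since $1<1/p\le2$, it is strongly convex on $[0,2]^n$ with a modulus depending only on $p$. Hence $\|y-y^*\|=O(\sqrt\eta)$, and so $\|\pi-\pi^*\|=O(\sqrt\eta)$.

*Case (B).* Call a maximal subformula without curved nests a *block*. Each utility consists of curved nests, possibly none, on top of blocks.

For a subformula $v$, let $u_v^*$ and $c_v^*$ be its value and its unit cost at the equilibrium, and let $E_v=u_v^*c_v^*$ be the money spent on it. Both $u_v^*$ and $c_v^*$ are at most $K$. At the top of the utility of buyer $i$ we have $E_v=e_i\ge1/K$.

Suppose that $v$ is a curved nest with $E_v\ge1/K$. Cost minimization gives, for each argument $w$,
$$u_w^*(c_w^*)^\sigma=\alpha_wu_v^*(c_v^*)^\sigma. \tag{1}$$
The right side is at least $1/K$. The upper bounds on $u_w^*$ and $c_w^*$ then give $E_w\ge1/K$. Since the depth is bounded, $E_w\ge1/K$ for every block $w$.

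Put $\rho_v=c_v(\pi)/c_v^*$. By (1), at a curved nest
$$\rho_v=M_{1-\sigma}\big((\rho_w)_w;(E_w/E_v)_w\big).$$
Power means increase with the exponent, so $E_v\rho_v^p\le\sum_wE_w\rho_w^p$. Iterating down to the blocks and using $\log\rho\le(\rho^p-1)/p$, we get
$$\sum_ie_i\log\rho_i\le\sum_{\text{blocks }w}E_w\frac{\rho_w^p-1}{p}. \tag{2}$$

We also have $q\cdot\pi\ge\sum_i\pi\cdot x_i^*\ge\sum_wE_w\rho_w$ and $q\cdot\pi^*=\sum_wE_w$, with sums over all blocks. Therefore
$$\eta\ge\sum_wE_w\,\varphi(\rho_w),\qquad \varphi(\rho)=\rho-1-\frac{\rho^p-1}{p}.$$
The function $\varphi$ is convex, with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1-p>0$. So $|\rho_w-1|\le K\sqrt\eta$ for every block. By (2), it follows that $q\cdot\pi\le1+\eta+\sum_ie_i\log\rho_i\le1+K\sqrt\eta$.

Now consider the following conditions on a vector $\pi'$:
$$\pi'\ge0,\qquad q\cdot\pi'\le1,\qquad c_w(\pi')\ge c_w^*\ \text{ for every block } w.$$
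They hold for $\pi^*$. Every solution has $\Psi(\pi')\le\Psi(\pi^*)$, and so is an equilibrium price vector.

The unit cost of a block is built from minima and positive linear combinations. With one extra variable for each of its subformulas, the conditions become a linear system whose matrix is rational and of polynomial size. Our vector $\pi$, extended by its unit costs, violates this system by at most $K\sqrt\eta$. Hoffman's bound completes the proof. □

**The Algorithm**

Set $\eta=(\epsilon/K)^2$. Adding $\eta/2n$ to each equilibrium price raises $\Psi$ by at most $\eta/2$, because unit costs are nondecreasing. On the box $[\eta/2n,2]^n$ the function $\Psi$ is convex, has Lipschitz constant $\mathrm{poly}(n/\eta)$, and can be evaluated to any precision in polynomial time.

We minimize $\Psi$ over this box to within $\eta/2$ by the ellipsoid method [17]. By Claim 3, the result solves PRICES$(\mathcal P)$. Note that (B) covers arbitrary mixtures of Leontief, linear, and unnested CES buyers with elasticities from a fixed finite set.

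### 3.3 A Leontief Market that Evaluates a Program

The hardness proofs have two stages. We first store the answer to an instance of PosSLP in a price difference that is far too small to be seen by the algorithm above. We then use nested buyers to magnify it.

**Lemma 4.** *Given a straight-line program with output $V$, one can construct in polynomial time a market $M$ of Leontief buyers with two distinguished goods $\oplus$ and $\ominus$, and integers $D,\ell$ in unary, with $D$ at least the length of the program, such that:*

*(i) every good has a buyer who wants only that good, so that the equilibrium prices are unique;*

*(ii) every good has the same supply $B$, and the buyers who want it have total budget at most $2B-4$;*

*(iii) at equilibrium, $\Delta=\pi_\oplus-\pi_\ominus$ is positive if $V>0$ and negative otherwise, and $2^{-2^\ell}\le|\Delta|\le2^{-2^D}$.*

*Proof.* Replace $V$ by $2V-1$, so that $V\neq0$. Norms in this proof are maximum norms.

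*The program.* We use $r$ registers, with initial contents $x^0=(1,0,\dots,0)$. After inserting copy instructions, we may assume that each instruction writes to a fresh register and that its operands are in different registers.

Each instruction is then carried out by a homogeneous quadratic map. The target register receives $x_1x_i$, or $x_1x_i\pm x_1x_j$, or $x_ix_j$. Every other register $i$ receives $x_1x_i$. Let there be $d$ such maps. In front of them we place $s$ copies of the map $x\mapsto(x_1^2,0,\dots,0)$, where $s$ is chosen below.

With $D=s+d$, we obtain maps
$$Q_k(x)_l=\sum_{i,j}\tau^k_{ijl}\,x_ix_j,\qquad\tau^k_{ijl}\in\{-1,0,1\},\qquad 1\le k\le D.$$
The vectors $x^k=Q_k(x^{k-1})$ satisfy $x^s=x^0$ and $x^D_r=V$.

*The market.* For $0\le k\le D$ there is a layer $G_k$ of $2r$ goods $(k,i,\pm)$. We write $\mathrm{sg}(g)=\pm1$ for the last component of a good $g$. Every good has supply $B=Nr^2$, where $N$ is a sufficiently large absolute constant.

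Every good has a buyer who wants only that good. Her budget is $B$, except that it is $B\pm1$ for the goods $(0,1,\pm)$.

For each ordered triple $a=(k-1,i,\cdot)$, $b=(k-1,j,\cdot)$, $g=(k,l,\cdot)$, possibly with $a=b$, there is a buyer with unit cost $\pi_a+\pi_b+\pi_g$ and budget $2+T_{abg}$, where
$$T_{abg}=\mathrm{sg}(a)\,\mathrm{sg}(b)\,\mathrm{sg}(g)\,\tau^k_{ijl}.$$
We set $\oplus=(D,r,+)$ and $\ominus=(D,r,-)$.

Property (i) follows from Lemma 1. The buyers who want a given good have at most $B+1+36r^2$ in total, which gives (ii). At least $B-1$ is spent on each good. So all prices lie in $[1/2,3/2]$, and all goods are sold out.

*From one layer to the next.* Let $\omega_k$ be the lowest price in $G_k$, and let $\delta_k\le1$ be the difference between the highest and the lowest. Put $v^k_i=\pi_{(k,i,+)}-\pi_{(k,i,-)}$. The constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ below are absolute and do not depend on $N$.

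Keeping the equilibrium prices fixed, define
$$h_k(y)=B-\frac By-\sum_{a,b\in G_{k-1}}\frac2{\pi_a+\pi_b+y}-\sum_{b\in G_k,\,f\in G_{k+1}}\frac4{y+\pi_b+\pi_f}.$$
Sums over missing layers are empty. On $[1/2,3/2]$ we have $h_k'=\Theta(B)$, with positive sign, and $h_k''=O(B)$.

The clearing condition for $g\in G_k$ reads $h_k(\pi_g)=I_g+J_g$, where
$$I_g=\sum_{a,b\in G_{k-1}}\frac{T_{abg}}{\pi_a+\pi_b+\pi_g},\qquad J_g=\sum_{b\in G_k,\,f\in G_{k+1}}\frac{T_{gbf}+T_{bgf}}{\pi_g+\pi_b+\pi_f}.$$
In layer 0 we instead have $I_g=\pm1/\pi_g$ for $g=(0,1,\pm)$, and $I_g=0$ for the other goods.

Group the terms of $I_g$ in fours, by fixing the registers $i,j$ of $a,b$ and varying their signs. Each group is a mixed second difference. By the mean value theorem it equals $2\,\mathrm{sg}(g)\tau^k_{ijl}v^{k-1}_iv^{k-1}_j/\xi^3$, where $\xi\ge 3/2$ and $\xi=2\omega_{k-1}+\omega_k+O(\delta_{k-1}+\delta_k)$. So, for $g=(k,l,\cdot)$ with $k\ge1$,
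$$I_g=\frac{2\,\mathrm{sg}(g)\,Q_k(v^{k-1})_l}{(2\omega_{k-1}+\omega_k)^3}+O\big(r^2\delta_{k-1}^2(\delta_{k-1}+\delta_k)\big).$$
The same grouping gives $J_g=O(r^2\delta_k\delta_{k+1})$, where $\delta_{D+1}=0$.

Subtract the clearing conditions of the dearest and the cheapest good of $G_k$. For $k\ge1$ this gives $B\delta_k=O(r^2\delta_{k-1}^2+r^2\delta_k)$. For $k=0$ it gives $B\delta_0=O(1+r^2\delta_0)$. Hence, for $N$ large,
$$\delta_0=O(1/B),\qquad\delta_k=O(r^2/B)\,\delta_{k-1}^2,\qquad\delta_k\le\delta_{k-1}^2,\qquad \delta_k\le2^{-2^k}. \tag{3}$$

Taylor's formula gives $\pi_g=\omega_k+(I_g+J_g-h_k(\omega_k))/h_k'(\omega_k)+O(\delta_k^2)$. Let
$$\kappa_k=\frac{4}{(2\omega_{k-1}+\omega_k)^3\,h_k'(\omega_k)},$$
which is positive and of order $1/B$. Using (3), we find for $k\ge 1$ that
$$\pi_g=\mu_k+\tfrac12\,\mathrm{sg}(g)\,\kappa_kQ_k(v^{k-1})_l+O(r^2\kappa_k\delta_{k-1}^3).$$
The point is that $\mu_k$ and $\kappa_k$ are exactly the same for all goods in the layer. Hence, for $\Lambda\ge r^2$ equal to a fixed multiple of $r^2$,
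$$\|v^k-\kappa_kQ_k(v^{k-1})\|\le\Lambda\kappa_k\delta_{k-1}^3,\qquad\delta_k\le\kappa_k\|Q_k(v^{k-1})\|+\Lambda\kappa_k\delta_{k-1}^3. \tag{4}$$

In layer 0 the same expansion applies, with errors $O(1/B^2)$. Up to these errors, the goods $(0,1,\pm)$ have prices $\mu_0\pm1/(\omega_0h_0'(\omega_0))$ and the others have price $\mu_0$. For $N$ large we conclude that $0<\delta_0\le2v^0_1$, that $v_1^0=\Theta(1/B)$, and that $\Lambda\delta_0\le1/16$.

*The first $s$ layers.* For $1\le k\le s$ let $t_k=\kappa_k(v^{k-1}_1)^2$. Suppose that $0<\delta_{k-1}\le2v_1^{k-1}$. Then the error term in (4) is at most $4\Lambda\delta_{k-1}t_k\le t_k/4$. So $v^k_1\ge3t_k/4$ and $\delta_k\le5t_k/4$, and the supposition carries over to layer $k$.

Write $\varepsilon_k=\|v^k/t_k-x^k\|$. We have shown that
$$t_s>0,\qquad\delta_s\le2t_s,\qquad\varepsilon_s\le4\Lambda\delta_{s-1}.$$

*The remaining layers.* For $k>s$ let $t_k=\kappa_kt_{k-1}^2$, and put $\Gamma=(4\Lambda)^{2^d}$. By (4), $\delta_k/t_k\le2\Lambda(\delta_{k-1}/t_{k-1})^2$. Hence $\|v^k\|/t_k\le\delta_k/t_k\le\Gamma$ for $s\le k\le D$. In the same way $\|x^k\|\le\Gamma$.

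Dividing the first inequality of (4) by $t_k$ gives
$$\varepsilon_k\le2\Lambda\Gamma\,\varepsilon_{k-1}+\Lambda\Gamma^2\delta_{s-1}.$$
Since $4\Lambda\le\Gamma$, induction yields $\varepsilon_k\le\Gamma^{2(k-s)+1}\delta_{s-1}$.

Choose the least $s$ with $2^{s-1}>1+(2d+1)2^d\log_2(4\Lambda)$. It is polynomially bounded, and (3) gives $\varepsilon_D<1/2$. Thus $|\Delta/t_D-V|<1/2$. So $\Delta$ has the sign of $V$, and $|\Delta|\ge t_D/2$.

Finally, $t_1=\Omega(B^{-3})$ and $t_k=\Omega(t_{k-1}^2/B)$, so $t_D\ge B^{-O(2^D)}$. This gives $\ell$. The upper bound on $|\Delta|$ is in (3). □

### 3.4 A Curved Nest inside a Leontief Nest

In this section and the next we fix $0<\sigma<\infty$. Let $C(x_1,x_2)=M_{1-1/\sigma}(2x_1,2x_2)$ be the nest of elasticity $\sigma$ with equal weights, and let $c(\pi_1,\pi_2)=M_{1-\sigma}(\pi_1,\pi_2)$ be its unit cost. For $\sigma=1$ these are $2\sqrt{x_1x_2}$ and $\sqrt{\pi_1\pi_2}$. We have
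$$C(x_1,x_2)\le x_1+x_2,\qquad c(\pi_1,\pi_2)\le\frac{\pi_1+\pi_2}2, \tag{5}$$
in each case with equality exactly when the two arguments are equal.

**Theorem 5.** *GAP is PosSLP-hard for markets with unique equilibrium prices in which one buyer has utility $\min\{C(x_1,x_2),C(x_3,x_4)\}$ and all other buyers are Leontief.*

*Proof.* Take the market $M$ of Lemma 4 and a copy $M'$. Add one unit to the supplies of $\oplus,\ominus,\oplus',\ominus'$. For an integer $R\ge2$, introduce goods $a,b,a',b'$ with supply $R+2$, goods $g,g'$ with supply 2, and goods $z,z'$ with supply 1.

Write $\mu=(\pi_a+\pi_b)/2$ and $\mu'=(\pi_{a'}+\pi_{b'})/2$. Add four Leontief buyers, each with budget 4, whose unit costs are
$$\begin{aligned}
P_1&:\ \pi_a+\mu'+\pi_g+\pi_\ominus, &\qquad P_2&:\ \pi_b+\mu'+\pi_g+\pi_\oplus+\pi_z,\\
P_1'&:\ \pi_{a'}+\mu+\pi_{g'}+\pi_{\oplus'}, &\qquad P_2'&:\ \pi_{b'}+\mu+\pi_{g'}+\pi_{\ominus'}+\pi_{z'}.
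\end{aligned}$$
Finally, add a *rich* buyer with budget $2R$ and utility $\min\{C(x_a,x_b),C(x_{a'},x_{b'})\}$. Choose $R$ so that she has at least 99% of the money.

We show that if $\Delta>0$, then $a'$ and $b'$ are free, so that the rich buyer spends everything on $a$ and $b$. The case $\Delta<0$ is symmetric and makes $a$ and $b$ free. So we may take $S=\{a,b\}$.

*A smaller market.* Assume $\Delta>0$. Delete $M'$ and all other primed goods and buyers. Reduce the supplies of $a$ and $b$ to $R+1$, and give the rich buyer the utility $C(x_a,x_b)$. Take an equilibrium of this market in which no buyer holds goods that she does not need.

Let $\beta_1,\beta_2$ be the utilities of $P_1,P_2$. The supply of $g$ gives $\beta_1+\beta_2\le2$. The rich buyer would gain from more of either of her goods, so $\pi_a,\pi_b>0$. She therefore receives
$$x_a=R+1-\beta_1>0,\qquad x_b=R+1-\beta_2>0 .$$

We claim that $\beta_1\ne\beta_2$. Suppose that both equal $\beta$, so that $\beta\le1$. Then $x_a=x_b\ge R$, and hence $\pi_a=\pi_b\le1$. The buyers $P_1$ and $P_2$ have equal unit costs, so $\pi_\ominus\ge\pi_\oplus$.

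If $\beta<1$, then $g$ is not sold out and is free. Lemma 4(ii) gives $\pi_\ominus\le2$, so the unit cost of $P_1$ is at most 3. This contradicts $\beta<1$.

If $\beta=1$, then $P_1$ and $P_2$ take exactly the added units of $\ominus$ and $\oplus$. The goods of $M$ then have their equilibrium prices from Lemma 4. So $\pi_\oplus-\pi_\ominus=\Delta>0$, again a contradiction. This proves the claim.

*Extension to the whole market.* Give $M'$ its own equilibrium, and set
$$\pi_{a'}=\pi_{b'}=0,\qquad\pi_{z'}=\Delta,\qquad\pi_{g'}=4-\mu-\pi_{\oplus'}.$$
At most $2R+8$ is spent on $a$ and $b$ in the smaller market. So $\mu\le(R+4)/(R+1)\le2$, and $\pi_{g'}\ge0$.

Both $P_1'$ and $P_2'$ have unit cost 4 and utility 1. They use up $g'$, $z'$, the added units of $\oplus'$ and $\ominus'$, and the remaining unit of each of $a$ and $b$.

After the four Leontief buyers are served, the amount left of each of $a'$ and $b'$ is
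$$R+1-\frac{\beta_1+\beta_2}2=\frac{x_a+x_b}2 .$$
The rich buyer needs only $C(x_a,x_b)/2$ of each. This is strictly less, by (5) and the claim. We have thus found an equilibrium in which $a'$ and $b'$ are not sold out. By Lemma 1 they are free in every equilibrium.

*Uniqueness.* Every equilibrium price vector supports the allocation just found. The single-good buyers determine the prices in $M$ and $M'$. The basket and budget of the rich buyer determine $\pi_a$ and $\pi_b$, since $C$ is differentiable at $(x_a,x_b)$. The unit costs of the four added Leontief buyers then determine the prices of $g,z,g',z'$. □

The same markets show that almost clearing the market says little about the prices.

**Corollary 6.** *For every $D$ there is a market as in Theorem 5, of size polynomial in $D$, with two goods that take 99% of the money at equilibrium and with the following property. At some price vector that makes these two goods free, there are optimal baskets that oversell no good and leave at most $2^{-2^D}$ of each good unsold.*

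*Proof.* Use a program of length $D$ with output 1. Give $M$ and $M'$ their own equilibria, and set
$$\pi_a=\pi_b=\pi_z=0,\quad\pi_{a'}=\pi_{b'}=1,\quad\pi_g=3-\pi_\ominus,\quad\pi_{g'}=3-\pi_{\oplus'},\quad\pi_{z'}=\Delta .$$
The rich buyer optimally takes $R$ units of each of her four goods. The buyers $P_1,P_1',P_2'$ have utility 1. All goods would clear if $P_2$ had utility 1 as well. Her utility is $4/(4+\Delta)$, and $0<\Delta\le2^{-2^D}$. □

### 3.5 A Curved Nest inside a Linear Nest

The second construction assembles a market from *pieces*. A piece is a set of buyers together with some amounts of goods, and its potential is given by the formula for $\Psi$. When pieces are merged, their supplies and their potentials add up. Lemma 1 therefore gives the following principle.

> (∗) If the potentials of the pieces have a common minimizer, then the equilibrium price vectors of the merged market are exactly the common minimizers.

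We say that a piece *imposes* the condition that describes its minimizers.

*Linear equations.* Take a Leontief buyer with unit cost $a\cdot\pi$ and budget $e$, together with the supply vector $a$. The potential is $a\cdot\pi-e\log(a\cdot\pi)$, so this piece imposes $a\cdot\pi=e$. Here $a\ge0$ is nonzero and $e>0$.

For prices restricted to $[0,4]$, we can impose any rational linear equation. We give each good $j$ a new partner $\bar j$ and impose $\pi_j+\pi_{\bar j}=4$. Adding large multiples of these equations to the desired one makes its coefficients nonnegative and its right side positive. This also gives every good involved a positive supply.

*A curved inequality.* Take a new good $o$ with supply 1, and a buyer with budget 1 and utility $x_o+C(x_j,x_k)$. The potential is
$$\pi_o-\log\min\{\pi_o,\,c(\pi_j,\pi_k)\}. \tag{6}$$
This piece imposes $\pi_o=1$ and $c(\pi_j,\pi_k)\ge1$.

Let $W$ be the market obtained by merging $M$ with the three pieces for
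$$\pi_\oplus+\pi_g=4,\qquad\frac{\pi_a+\pi_b}2+\pi_\ominus+\pi_g=5,\qquad c(\pi_a,\pi_b)\ge1,$$
where $a,b,g$ are new goods. Together with $M$, the two equations ask that the mean of $\pi_a$ and $\pi_b$ be $1+\Delta$. If $\Delta<0$, this conflicts with the inequality.

**Claim 7.** *If $\Delta>0$, then for every $y\in[0,\Delta]$ the market $W$ has an equilibrium with $\pi_a=1+\Delta+y$ and $\pi_b=1+\Delta-y$. If $\Delta<0$, then every equilibrium of $W$ has $\pi_a=\pi_b\le1$.*

*Proof.* The first statement follows from (∗), since $c(\pi_a,\pi_b)\ge\min\{\pi_a,\pi_b\}\ge1$.

Let $\Delta<0$ and take an equilibrium price vector. We have $\pi_o\le1$, because the only buyer of $o$ has budget 1. Replace $\pi_a$ and $\pi_b$ by their mean $\mu$. By (5) the potential does not increase, so the new vector is also a minimizer.

Suppose that $\mu>\pi_o$. Near the new vector, the term (6) equals $\pi_o-\log\pi_o$. So this vector is a local, and hence global, minimizer of the convex function in which (6) is replaced by $\pi_o-\log\pi_o$. The four terms of that function have a common minimizer. It follows that $\pi_o=1$ and $\mu=1+\Delta<1$, a contradiction.

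Thus $\mu\le\pi_o\le1$. If $\pi_a$ and $\pi_b$ were different, averaging them would have strictly decreased (6), by (5). This is impossible at a minimizer. □

**Theorem 8.** *GAP is PosSLP-hard for markets in which each buyer is Leontief or has a utility of the form $x_0+C(x_1,x_2)$.*

*Proof.* Since $c$ is smooth and symmetric, there is an integer $\theta\ge1$ such that $c(1+y,1-y)\ge1-\theta y^2$ for $|y|\le1/2$.

Treat $W$ as a single piece. Introduce goods whose prices we call $t,y_0,\dots,y_\ell$, where $\ell$ comes from Lemma 4. Impose
$$y_0=\frac t{2\theta},\qquad y_\ell=\frac{\pi_a-\pi_b}2,\qquad c(1+y_{k+1}+y_k,\ 1+y_{k+1}-y_k)\ge1\quad(0\le k<\ell).$$
Each argument of $c$ is the price of a further good, defined by a linear equation.

If $\Delta<0$, Claim 7 shows that there is a common minimizer with $t=y_0=\dots=y_\ell=0$. Moreover, every common minimizer has $y_\ell=0$. By (5), $y_{k+1}=0$ forces $y_k=0$. So every common minimizer has $t=0$.

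If $\Delta>0$, there is a common minimizer with $t=1$. Take $y_k=2^{-2^k}/\theta$, so that $y_{k+1}=\theta y_k^2$. As $c$ is concave and homogeneous,
$$c(1+y_{k+1}+y_k,\,1+y_{k+1}-y_k)\ge c(1+y_k,1-y_k)+y_{k+1}\ge1 .$$
Also $y_\ell\le\Delta$, so Claim 7 supplies a matching minimizer for $W$.

Repeat the whole construction on new goods, with the roles of $\oplus$ and $\ominus$ exchanged. Let $t'$ be the price that corresponds to $t$. Finally impose $Rt+Rt'=R$ through one Leontief buyer, whose budget $R$ is at least 99% of all the money.

In both cases the pieces have a common minimizer. By (∗), every equilibrium has $(t,t')=(1,0)$ if $\Delta>0$, and $(t,t')=(0,1)$ if $\Delta<0$. We let $S$ consist of the good with price $t$. □

*Proof of Theorem 2.* The algorithm is in Section 3.2. If (A) fails, then Leontief buyers are allowed. If (B) fails, then some pattern contains $(0,\sigma)$ or $(\infty,\sigma)$ as a subsequence, with $0<\sigma<\infty$. When both fail, Theorem 5 applies in the first case and Theorem 8 in the second. □

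## 4 Generalizations

With one more level of nesting, the method of Section 3.5 extends to arbitrary conic systems. Consider the utility
$$\min\{x_o,\ x_l+2\sqrt{x_jx_k}\}, \tag{7}$$
which follows the pattern $(0,\infty,1)$.

**Lemma 9.** *Given a feasible system of rational linear equations and constraints $z_l\le\sqrt{z_jz_k}$, in variables restricted to $[0,4]$, one can construct in polynomial time a market with the following properties. Each buyer is Leontief or has a utility of the form (7). The equilibrium prices of certain designated goods range exactly over the solutions of the system.*

*Proof.* Take one good for each variable, and impose the bounds and the equations as before. For a constraint $z_l\le\sqrt{z_jz_k}$, take a new good $o$ and a buyer with utility (7) and budget 4, together with one unit each of $o$ and $l$. The potential of this piece is
$$\pi_o+\pi_l-4\log\big(\pi_o+\min\{\pi_l,\sqrt{\pi_j\pi_k}\}\big).$$
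It is minimal exactly when $\pi_o+\pi_l=4$ and $\pi_l\le\sqrt{\pi_j\pi_k}$. Now apply (∗). □

**Theorem 10.** *For every finite set $\mathcal P$ of patterns, PRICES$(\mathcal P)$ can be solved in polynomial time with an oracle for SOCF. Conversely, SOCF reduces in polynomial time to GAP for markets in which each buyer is Leontief or has a utility of the form (7). Hence PRICES$(\mathcal P)$, GAP$(\mathcal P)$ and SOCF are polynomial time Turing equivalent whenever a pattern in $\mathcal P$ contains $(0,\infty,1)$ as a subsequence.*

*Proof.* For the first statement we extend the formulation FEAS of [9, Section 3.3]. Consider the following system in nonnegative variables:
$$\sum_ix_i\le q,\qquad q\cdot\pi\le\sum_ie_i,\qquad\beta_i\le u_i(x_i),\qquad y_i\le c_i(\pi),\qquad\beta_iy_i\ge e_i .$$
Every equilibrium gives a solution.

Conversely, a solution has $e_i\le u_i(x_i)c_i(\pi)\le\pi\cdot x_i$ for each $i$, while $\sum_i\pi\cdot x_i\le q\cdot\pi\le\sum_ie_i$. So equality holds throughout. Each basket is then affordable and optimal, and each good of positive price is sold out. Thus the solutions are exactly the equilibria.

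Both $u_i$ and $c_i$ are compositions of power means with rational weights and fixed exponents at most 1. A constraint that bounds such a mean from below has a conic description of polynomial size [1, 3]. So the system above is equivalent to a conic system of polynomial size. Bisection on one price after another, keeping the intervals already found, produces a box of side $\epsilon$ that contains an equilibrium price vector.

For the second statement, let $\Sigma$ be a conic system. Write it as $Az=b$, $z\in\mathcal K$, where $\mathcal K$ is a product of half-lines and of copies of the cone $\{z\in\mathbb R^3_+:z_3\le\sqrt{z_1z_2}\}$. If $\Sigma$ is feasible, it has a solution with all coordinates at most $2^{2^\ell}$, where $\ell$ is a fixed polynomial in its size [16].

For $t\in[0,1]$, let $\Sigma[t]$ be the following system, with all variables in $[0,1]$:
$$Az=\lambda_\ell b,\qquad z\in\mathcal K,\qquad\lambda_0=t/2,\qquad\lambda_k\le\sqrt{\lambda_{k+1}\cdot1}\quad(0\le k<\ell).$$
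It has three properties.

- $\Sigma[0]$ is always feasible, with $z=0$ and all $\lambda_k=0$.
- If $\Sigma$ is feasible, so is $\Sigma[1]$. Take $\lambda_k=2^{-2^k}$ and scale a bounded solution by $\lambda_\ell$.
- If $\Sigma[t]$ is feasible for some $t>0$, then $\lambda_\ell>0$, and $z/\lambda_\ell$ solves $\Sigma$.

Now write $\Sigma[1]$ as $A'z'=b'$, $z'\in\mathcal K'$, using slack variables for the upper bounds and copies of variables where needed. Because of the upper bounds, $A'z'=0$ and $z'\in\mathcal K'$ imply $z'=0$. So the cone $A'\mathcal K'$ is closed. By separation, $\Sigma[1]$ is infeasible if and only if the system
$$\bar\Sigma:\qquad A'^{\,T}w\in(\mathcal K')^*,\qquad b'\cdot w=-1$$
is feasible. The dual of our three-dimensional cone is $\{w_1,w_2\ge0,\ w_3\ge-2\sqrt{w_1w_2}\}$, so $\bar\Sigma$ can again be written as a conic system. Exactly one of $\Sigma$ and $\bar\Sigma$ is feasible.

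Combine $\Sigma[t]$, $\bar\Sigma[t']$ and $t+t'=1$, now with $t$ and $t'$ as variables. This system is always feasible. All its solutions have $t=1$ if $\Sigma$ is feasible, and $t=0$ otherwise.

Apply Lemma 9 to it, and impose $Rt+Rt'=R$ through a Leontief buyer who has at least 99% of the money. The good with price $t$ takes her whole budget if $\Sigma$ is feasible, and is free otherwise. □

Together with the reduction of [4] recalled in Section 2, this gives the following.

**Corollary 11.** *Consider markets with unit supplies and total money 1 in which each buyer is Leontief or has a utility of the form (7). If their equilibrium prices can be approximated within $1/5$ in polynomial time, then simple stochastic games, mean payoff games and parity games can be solved in polynomial time.*

## 5 Conclusions

For nested CES utilities with a fixed finite set of patterns, we have shown that approximating the equilibrium prices is either solvable in polynomial time or PosSLP-hard. Hardness appears exactly when the patterns allow strict complementarity and also allow a curved nest inside a Leontief or linear one. This is consistent with the algorithms of [9, 19, 20], which solve the weaker problem of almost satisfying the equilibrium conditions.

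Two questions remain. For the hard classes without the pattern $(0,\infty,1)$, we have only placed the problem between PosSLP and SOCF. And our proof under condition (B) uses the bound on the depth of nesting; we do not know whether that bound can be removed.
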